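# Analysis and Application of a Nearly Matrix-multiplication-time Algorithm for Nonsymmetric Matrix Equations with Nonexpansive Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix-form algorithms make each iteration of a matrix-variable problem cheap, but their iteration counts can still grow polynomially with the condition number. This paper makes that dependence polylogarithmic for the equation $X-\sum_{i=1}^N w_iA_iXB_i=C$, where $w$ is a probability vector and the maps $X\mapsto A_iXB_i$ are nonexpansive in a common inner-product norm. No symmetry, commutativity, sparsity or low rank is assumed. In exact arithmetic, a randomized algorithm reaches relative error $\varepsilon$ with $N\,\mathrm{polylog}(nN\kappa/\varepsilon)$ multiplications of matrices of order at most $n$. Here $\kappa$ is a given bound on the inverse operator and on the distortion of the common norm. The result follows from a general solver for averages of contractions that only multiplies them and applies them to vectors. Applications include generalized Lyapunov equations with mean-square dissipative drift and Hermitian noise coefficients, and coupled equations of Markov jump systems with nonexpansive modes. The polylogarithmic factor has high degree, so the contribution is a complexity bound.

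*Keywords:* Matrix-variable optimization; multiterm linear matrix equation; generalized Lyapunov equation; randomized algorithm; matrix martingale.

## 1. Introduction

Many problems in control and signal processing have a matrix as their unknown. Chai et al. [1] argue that such problems should be kept in matrix form. They compare the cost of one matrix-form iteration with that of one vector-form iteration, and their first application is to linear matrix equations, as in [2]. However, a matrix-form gradient or Krylov method generates the same iterates as its vectorization, so it is equally sensitive to conditioning. This paper asks whether matrix form can bring the *total* work close to the cost of one iteration.

For the equation $\sum_{i=1}^N A_iXB_i=C$ with coefficients of order $n$, this is classical when $N\le2$ [3]. One can triangularize the coefficients [4] or, for stable equations, square the iteration repeatedly [5]. With three or more terms, joint triangularization is generally impossible, and each squaring squares the number of terms. If matrix multiplication costs $O(n^\omega)$, then eliminating in the Kronecker system costs $O(n^{2\omega})$, and exact conjugate gradients on the normal equations costs $O(Nn^{\omega+2})$. Voet [6] records the existence of a cubic-cost direct method for the general equation as open. Existing faster methods depend on low rank or on the quality of a splitting or preconditioner [6–11]. We know of no published bound of nearly $n^\omega$ for ill-conditioned nonsymmetric equations with three or more dense, noncommuting terms.

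For graph Laplacians, the growth caused by squaring is controlled by sparsification [12]. The nonsymmetric case required substantial further ideas [13, 14]. These algorithms sample individual entries, or small blocks [15], whereas the Kronecker matrix has $n^4$ entries. If whole terms $X\mapsto AXB$ are sampled instead, two difficulties arise. The number of samples needed might grow geometrically from one scale to the next. Moreover, without symmetry, independent sampling creates a drift error that overwhelms the slowly decaying modes.

We overcome both difficulties when the terms are nonexpansive. The contributions are the following.

- Let $P$ be a convex combination of $N$ contractions on a $d$-dimensional Hilbert space, with $\|(I-P)^{-1}\|\le\kappa$. We solve $(I-P)x=b$ to relative error $\varepsilon$, with high probability, using $N\,\mathrm{polylog}(dN\kappa/\varepsilon)$ products of contractions and applications to vectors (Theorem 4.2). The algorithm uses no adjoints or inner products.
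- Consequently, $X-\sum_i w_iA_iXB_i=C$ is solved in $\tilde O(Nn^\omega)$ operations whenever $w$ is a probability vector and the terms are nonexpansive in a common inner-product norm (Theorem 4.3). That norm need not be known, and its distortion enters only through logarithms. Up to logarithms, this is the cost of evaluating the equation once, term by term.
- We obtain corresponding bounds for dissipative generalized Sylvester and Lyapunov equations with Hermitian coupling coefficients, for Markov-coupled equations with contractive coefficients, and for sums of smooth strongly convex functions of symmetric Sylvester residuals.

Several ingredients come from earlier work. The hierarchy of sparsified powers and the error measure follow [12, 13]. Reusing a small stock of random products appears in Nisan's generator [16] and in product replacement [17]. Sampling with exact marginals is Latin hypercube sampling [18], and it plays a similar role in derandomized squaring [19]. We also use martingale approximation in the spirit of [20] and multilevel defect correction [21]. The main new estimate shows that the parameter governing the sample size grows only additively from one scale to the next.

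Section 2 collects preliminaries. Section 3 states the problem and the algorithm, and Section 4 gives the main results. Section 5 contains applications and Section 6 concludes. The sampling estimate is proved in the Appendix.

## 2. Preliminaries

### 2.1. Matrices and Contractions

The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. For $S\succeq0$, write $\|x\|_S^2=\langle x,Sx\rangle$. A *contraction* is a linear map of norm at most one. Throughout, $m\le n$, $\kappa\ge1$ and $0<\varepsilon\le1/2$. Fix $\omega>2$ such that matrices of order $n$ can be multiplied, and hence inverted, in $O(n^\omega)$ operations. Arithmetic is exact, and $\tilde O$ hides a fixed power of $\log(nN\kappa/\varepsilon)$.

A *word* is a product $W=V_1\cdots V_k$ of contractions, called its letters. With $W_s=V_1\cdots V_s$ and $W_0=I$,

$$I-W=\sum_{s=1}^kW_{s-1}(I-V_s),\qquad \|(I-W)x\|\le\sum_{s=1}^k\|(I-V_s)x\|.\tag{1}$$

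**Lemma 2.1.** *(i) Let $V$ be a random contraction, $L=I-\mathbb EV$ and $S=L+L^*$. Then*

$$\mathbb E\|(I-V)x\|^2\le\|x\|_S^2,\qquad \mathbb E\|(I-V^*)x\|^2\le\|x\|_S^2,\qquad L^*L\preceq S.\tag{2}$$

*(ii) If $Q=K+K^*\succ0$, then $K$ is invertible and $\|Q^{1/2}K^{-1}Q^{1/2}\|\le2$.*

*Proof.* For (i), average the inequality $(I-V)^*(I-V)\preceq2I-V-V^*$ and its version for $V^*$, and apply it also to $\mathbb EV$. For (ii), the Hermitian part of $Q^{-1/2}KQ^{-1/2}$ is $I/2$. □

### 2.2. Matrix Concentration

**Lemma 2.2** ([22, Corollary 1.3]). *Let $\xi_1,\dots,\xi_k$ be $d\times d$ martingale differences with $\|\xi_s\|\le R$. Suppose that $\sum_s\mathbb E_{s-1}\xi_s\xi_s^*$ and $\sum_s\mathbb E_{s-1}\xi_s^*\xi_s$ always have norm at most $\sigma^2$. Then, for $z>0$,*

$$\Pr\Big\{\Big\|\sum_s\xi_s\Big\|\ge z\Big\}\le2d\exp\Big(-\frac{z^2/2}{\sigma^2+Rz/3}\Big).$$

**Lemma 2.3** ([23, Corollary 10.3]). *Let $(A_{ai})_{a,i=1}^r$ be Hermitian $d\times d$ matrices with $\sum_{a,i}A_{ai}=0$ and $\|A_{ai}\|\le R$. Put $\sigma^2=r^{-1}\|\sum_{a,i}A_{ai}^2\|$. For a uniformly random permutation $\pi$ and $z>0$,*

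$$\Pr\Big\{\Big\|\sum_aA_{a\pi(a)}\Big\|\ge z\Big\}\le2d\exp\Big(-\frac{z^2}{12\sigma^2+4\sqrt2Rz}\Big).$$

We need a version for several permutations.

**Lemma 2.4.** *Let $\pi_1,\dots,\pi_t$ be independent uniform permutations of $\{1,\dots,r\}$. Let the functions $f_a$ take Hermitian $d\times d$ values with $0\preceq f_a\preceq RI$, and put*

$$\Phi=\frac1r\sum_{a=1}^rf_a(\pi_1(a),\dots,\pi_t(a)).$$

*Suppose that $\|\mathbb E\Phi\|\le h$, that $\ell>0$, and that $\Delta=6\sqrt{Rh\ell/r}$ satisfies $t\Delta\le h$. Then $\|\Phi-\mathbb E\Phi\|\le t\Delta$ with probability at least $1-2tde^{-\ell}$.*

*Proof.* Let $f_{a,s}$ be the average of $f_a$ over its last $t-s$ arguments. Then

$$\Phi_s:=\mathbb E[\Phi\mid\pi_1,\dots,\pi_s]=\frac1r\sum_af_{a,s}(\pi_1(a),\dots,\pi_s(a)).$$

Condition on $\pi_1,\dots,\pi_{s-1}$, and suppose that all earlier increments have norm at most $\Delta$. Then $\|\Phi_{s-1}\|\le2h$. The matrices

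$$A_{ai}=f_{a,s}(\pi_1(a),\dots,\pi_{s-1}(a),i)-\Phi_{s-1}$$

sum to zero and have norm at most $R$. Since $f_{a,s}^2\preceq Rf_{a,s}$, they satisfy $\sum A_{ai}^2\preceq Rr^2\Phi_{s-1}$. By Lemma 2.3 and $\Delta\le h$, the probability that $\|\Phi_s-\Phi_{s-1}\|\ge\Delta$ is at most $2d\exp(-r\Delta^2/(30Rh))\le2de^{-\ell}$. Sum over $s$. □

## 3. Problem description and algorithm design

### 3.1. Problem Description

Given $A_i\in\mathbb C^{m\times m}$, $B_i\in\mathbb C^{n\times n}$, $C\in\mathbb C^{m\times n}$ and weights $w_i\ge0$ with $\sum_iw_i=1$, we seek the solution $X^\star$ of

$$X-\sum_{i=1}^Nw_iA_iXB_i=C.\tag{3}$$

Write $T_i(X)=A_iXB_i$ and $L_0=I-\sum_iw_iT_i$. A number $\kappa$ satisfying the following assumptions is given.

**Assumption 1.** *There is an inner-product norm $\|\cdot\|_\diamond$, with $\|X\|_F\le\|X\|_\diamond\le\kappa\|X\|_F$, in which every $T_i$ is a contraction.*

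**Assumption 2.** *$L_0$ is invertible, and $\|L_0^{-1}\|\le\kappa$ with respect to the Frobenius norm.*

**Remark 1.** Assumption 1 holds if $\|A_i\|\|B_i\|\le1$ for all $i$. It requires no margin below one, so all coefficients may be unitary. It also holds for the covariance equation ($B_i=A_i^*$) of a randomly switched system whose modes do not increase a common positive definite quadratic form of condition number at most $\kappa$. Consensus by doubly stochastic averaging under independent, identically distributed random triggers is such a system.

The only structure we use is that $(T_iT_k)(X)=(A_iA_k)X(B_kB_i)$. Thus a word of any length is stored as one pair of matrices.

Accordingly, until Theorem 4.3, let $T_1,\dots,T_N$ be **arbitrary contractions on a $d$-dimensional complex Hilbert space**, with $\|L_0^{-1}\|\le\kappa$. A *product* forms $VV'$ from two stored words. An *action* applies a stored word to a vector.

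### 3.2. Matrix-form Algorithm Design

Let $\ell=\lceil C_0\log(dN\kappa/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. In particular, $\ell$ exceeds every absolute constant required below. Put

$$t=\ell^3,\qquad \delta=\ell^{-3},\qquad \tau=\frac1{N\ell^{20}},\qquad c=N\ell^{36}.\tag{4}$$

A *population* consists of a list of *heavy* letters $V_1,\dots,V_r$, each of weight $u$, and the *light* letters $T_1,\dots,T_N$ with weights $\rho_i\ge0$. The total weight is one: $ru+\nu=1$, where $\nu=\sum_i\rho_i$.

To *promote* is to do the following for every $i$ with $\rho_i\ge\tau$: append $\lfloor\rho_i/u\rfloor$ copies of $T_i$ to the heavy list, and subtract their weight from $\rho_i$. Promotion does not change the weighted mean of the population.

**Algorithm 1** (construction of the populations)

**Input:** $T_1,\dots,T_N$ and $w_1,\dots,w_N$.

Start with an empty heavy list, $u=1/(N\ell^{40})$ and $\rho_i=w_i$. Promote to obtain level $0$. For $j=0,\dots,\ell-1$, obtain level $j+1$ from level $j$ as follows.

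1. Draw independent uniform permutations $\pi_1,\dots,\pi_t$ of $\{1,\dots,r\}$. Form the $r\times t$ array whose $(a,s)$ entry is $V_{\pi_s(a)}$.
2. For $s=1,\dots,t-1$, cut rows $(s-1)c+1,\dots,sc$ into two pieces after their $s$-th entry.
3. Multiply out every piece and every uncut row. These $r+c(t-1)$ words, each of weight $u$, replace the heavy list.
4. Replace each $\rho_i$ by $t\rho_i$. Divide all weights by their total $\lambda_j$, and promote.

**Output:** the populations of levels $0,\dots,\ell$.

Since $\lambda_j\ge1$, we always have $u\le\tau$. Hence every light weight is below $\tau$ after promotion. Initially $r=(1-\nu)N\ell^{40}$, and one step increases $r$ by at most $ct+t\nu/u\le N\ell^{39}+2t\nu r$. Therefore, at every level,

$$\nu\le\ell^{-20},\qquad \tfrac12N\ell^{40}\le r\le3N\ell^{40},\qquad 1\le\lambda_j\le2.\tag{5}$$

Let $P_j$ be the weighted mean of level $j$ and $L_j=I-P_j$. With the value of $r$ at that level, put $\eta=c/r$ and $\phi_s=(1+(t-1-2s)\eta)/t$ for $0\le s<t$. These numbers lie in $[0,2/t]$ and sum to one. Define

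$$F_j=\sum_{s=0}^{t-1}\phi_sP_j^s,\qquad \Psi_j=\sum_{s=1}^{t-1}\phi_s\sum_{k=0}^{s-1}P_j^k,\qquad t_j=\frac t{\lambda_j},\qquad E_{j+1}=L_{j+1}-t_jL_jF_j.\tag{6}$$

Then $L_j\Psi_j=I-F_j$. These operators are never formed. Each is applied to a vector with $O(N\ell^{43})$ actions.

**Algorithm 2** (multilevel solution of $L_0x=b$)

**Input:** the populations and a vector $b$.

Set $z_0=\dots=z_\ell=0$ and repeat the following sweep $\ell$ times.

1. Set $b_0=b$. For $j=0,\dots,\ell-1$, set $b_{j+1}=t_jF_jb_j+E_{j+1}z_{j+1}$.
2. Repeat $t$ times: $z_\ell\leftarrow z_\ell+\frac12(b_\ell-L_\ell z_\ell)$.
3. For $j=\ell-1,\dots,0$, set $z_j\leftarrow\Psi_jb_j+F_jz_{j+1}$.

**Output:** $z_0$.

**Remark 2.** Each level runs the random dynamics of the previous one about $t$ times faster. The permutations use each heavy letter exactly $t$ times, which cancels the drift error. The cuts spread the word lengths, so that an eigenvalue near a $t$-th root of unity does not become a spurious slow mode. The light weights carry rare terms exactly until they are frequent enough to be sampled.

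## 4. Main Results

Write $S_j=L_j+L_j^*$, $K_j=tL_jF_j$ and $Q_j=K_j+K_j^*$. At a given level let $\theta=(t\eta)^{-1/2}$. By (5), $\ell/2\le\theta^2\le3\ell$. We drop the level index when it is fixed.

Step 3 of Algorithm 1 produces $ra_k$ words of length $k$, where $a_k=2\eta$ for $1\le k<t$ and $a_t=1-(t-1)\eta$. Since $t\phi_s=\sum_{k>s}a_k$,

$$K=\sum_{k=1}^ta_k(I-P^k),\qquad \sum_ka_k\le2,\qquad \sum_kka_k=t.\tag{7}$$

**Lemma 4.1.** *Suppose that $S\succ0$. Then $Q\succ0$, $\|Q^{-1}\|\le2\|S^{-1}\|/t+2\theta^2$, and for all $y$,*

$$\|Ky\|\le\sqrt2\,\|y\|_Q,\qquad \sqrt t\,\|Fy\|_S\le\|y\|_Q,\qquad \|y-Fy\|\le\theta\|y\|_Q.\tag{8}$$

*The same inequalities hold with $K^*,F^*$ in place of $K,F$.*

*Proof.* Let $D=(I-P^*P)^{1/2}$. For $k\ge1$,

$$2\operatorname{Re}\langle y,(I-P^k)y\rangle=\|(I-P^k)y\|^2+\sum_{s<k}\|DP^sy\|^2.$$

Hence $\|y\|_Q^2=e_1+e_2$, where

$$e_1=\sum_ka_k\|(I-P^k)y\|^2,\qquad e_2=t\sum_s\phi_s\|DP^sy\|^2.$$

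Cauchy–Schwarz gives $\|Ky\|^2\le2e_1$. The case $k=1$ of the identity and convexity give

$$t\|Fy\|_S^2=\|Ky\|^2/t+t\|DFy\|^2\le2e_1/t+e_2\le\|y\|_Q^2.$$

Since $\phi_s\le\theta^2a_s$ for $s\ge1$, convexity also gives $\|y-Fy\|^2\le\theta^2e_1$. The claims on $Q$ follow from $\|y\|\le\|Fy\|+\|y-Fy\|$. Replacing $P$ by $P^*$ leaves $S$ and $Q$ unchanged, which gives the last assertion. □

**Theorem 4.1.** *Let $T_1,\dots,T_N$ be contractions with $\|L_0^{-1}\|\le\kappa$. With probability at least $1-\varepsilon$, all $S_j$ are positive definite, $\|S_\ell^{-1}\|\le37\ell$, and*

$$\big\|Q_j^{-1/2}(\lambda_jL_{j+1}-K_j)Q_j^{-1/2}\big\|\le\delta\qquad(0\le j<\ell).\tag{9}$$

*Proof.* See the Appendix. □

Adding the operator in (9) to its adjoint gives

$$\lambda_jS_{j+1}\succeq(1-2\delta)Q_j.\tag{10}$$

**Theorem 4.2.** *Let $T_1,\dots,T_N$ be contractions on a $d$-dimensional Hilbert space, let $w$ be a probability vector, and let $L_0=I-\sum_iw_iT_i$ satisfy $\|L_0^{-1}\|\le\kappa$. Algorithm 1 uses $O(N\ell^{44})$ products. Algorithm 2 uses $O(N\ell^{45})$ actions and vector operations. With probability at least $1-\varepsilon$, simultaneously for all $b$,*

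$$\|z_0-L_0^{-1}b\|\le\varepsilon\|L_0^{-1}b\|.$$

*Proof.* The counts follow from (4)–(6). Assume the conclusions of Theorem 4.1. Put $\Lambda_j=t_0\cdots t_{j-1}$, with $\Lambda_0=1$, and define

$$|z|_j=\Lambda_j^{-1/2}\|S_j^{1/2}z\|,\qquad |b|_j^*=\Lambda_j^{-1/2}\|S_j^{-1/2}b\|.$$

Let $\gamma=(1-2\delta)^{-1/2}$, so that $\gamma^\ell\le2$. We claim that

$$|F_jz|_j\le\gamma|z|_{j+1},\quad |t_jF_jb|_{j+1}^*\le\gamma|b|_j^*,\quad |E_jz|_j^*\le2\delta|z|_j,\quad |\Psi_jb|_j\le4|b|_j^*.\tag{11}$$

The first bound follows from (8) and (10). The second follows in the same way from the inequality for $F_j^*$, after taking adjoints. The third follows from (9) and (10). For the fourth, write $\Psi=L^{-1}-tFK^{-1}F$. By Lemma 2.1(ii) and (8), each of these two terms has norm at most $2$ after multiplication by $S^{1/2}$ on both sides.

Step 2 replaces $z_\ell$ by $\Theta z_\ell+(I-\Theta)L_\ell^{-1}b_\ell$, where $\Theta=(I-L_\ell/2)^t$. By (2),

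$$(I-L_\ell/2)^*(I-L_\ell/2)\preceq I-S_\ell/4.$$

Since $(37\ell)^{-1}I\preceq S_\ell\preceq4I$, the norm of $\Theta$ with respect to $|\cdot|_\ell$ is at most $\sqrt{148\ell}\,e^{-\ell^2/296}\le\delta$.

Let $|\mathbf z|=\max_j|z_j|_j$, and let $\mathbf z'$ be the result of one sweep from $\mathbf z$. By (11), step 1 gives

$$\max_j|b_j|_j^*\le\beta:=2\big(|b|_0^*+2\delta\ell|\mathbf z|\big).$$

Steps 2 and 3 then give

$$|\mathbf z'|\le2\big(\delta|\mathbf z|+4(\ell+1)\beta\big)\le32\ell\,|b|_0^*+\tfrac12|\mathbf z|.$$

A sweep is linear in $(b,\mathbf z)$. For fixed $b$ it is therefore $\frac12$-Lipschitz in $\mathbf z$, and its fixed point has norm at most $64\ell|b|_0^*$.

At the fixed point, $L_\ell z_\ell=b_\ell$ because $I-\Theta$ is invertible. If $L_{j+1}z_{j+1}=b_{j+1}$, then step 1 and (6) give $L_jF_jz_{j+1}=F_jb_j$. Hence $L_jz_j=(I-F_j)b_j+F_jb_j=b_j$. By downward induction, the fixed point has $z_0=L_0^{-1}b$.

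Finally, $S_0\succeq\kappa^{-2}I$ by (2), and $\|L_0\|\le2$. The error after $\ell$ sweeps is thus at most $128\ell\kappa^22^{-\ell}\|L_0^{-1}b\|\le\varepsilon\|L_0^{-1}b\|$. □

**Theorem 4.3.** *Under Assumptions 1 and 2, a randomized algorithm uses $\tilde O(N)$ matrix multiplications, and $\tilde O(Nn^\omega)$ operations in all, to return $\hat X$ such that*

$$\|\hat X-X^\star\|_F\le\varepsilon\|X^\star\|_F.$$

*With probability at least $1-\varepsilon$, this holds for all right-hand sides of (3) simultaneously.*

*Proof.* In the norm $\|\cdot\|_\diamond$ we have $\|L_0^{-1}\|\le\kappa^2$. Apply Theorem 4.2 in that norm, with $d=mn$ and accuracy $\varepsilon/\kappa$. Neither algorithm evaluates the norm. A product or an action costs two matrix multiplications. □

**Remark 3.** Methods that start from $C$, apply $L_0$ or $L_0^*$, and take linear combinations cannot match this bound. Let $\kappa=n^2$ and $\zeta=e^{2\pi\mathrm i/\kappa}$. Take $A=\operatorname{diag}(\zeta^{na})_{a=0}^{n-1}$, $B=\operatorname{diag}(\zeta^a)_{a=0}^{n-1}$, and the all-ones matrix $C$. The matrices $A^sCB^s$, $0\le s<\kappa$, are orthogonal and have equal norms. In this basis, the coefficients of the solution of $X-(1-1/\kappa)AXB=C$ agree within a factor $e$. After $k$ applications only $2k+1$ basis elements have been reached. Hence a small constant error requires $\Omega(n^2)$ applications, whether they are written in matrix or vector form.

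**Remark 4.** Theorem 4.2 applies to any family of contractions whose products are cheap to store and apply. For example, if each $T_i$ is a Kronecker product of a fixed number $k\ge2$ of contractions of order $n$, it solves the tensor equation with $n^k$ unknowns in $\tilde O(Nn^{k+\omega-2})$ operations.

## 5. Applications to matrix equations and optimization

Below, *solved* means solved to relative Frobenius error $\varepsilon$ with probability at least $1-\varepsilon$.

### 5.1. Application in generalized Sylvester and Lyapunov equations

Consider

$$\mathcal L(X):=AX+XB-\sum_{i=1}^NG_iXH_i=C.\tag{12}$$

**Corollary 5.1.** *Let all $G_i,H_i$ be Hermitian, and suppose that*

$$A+A^*\succeq\sum_iG_i^2,\qquad B+B^*\succeq\sum_iH_i^2.$$

*Scale the equation so that $\|A\|,\|B\|\le1$, and suppose that then $\|\mathcal L^{-1}\|\le\kappa$. Then (12) is solved in $\tilde O(Nn^\omega)$ operations, and the guarantee holds for all $C$ simultaneously.*

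*Proof.* Put $A_0=A-\frac12\sum G_i^2$ and $B_0=B-\frac12\sum H_i^2$. Their Hermitian parts are positive semidefinite, so for $h>0$ the map

$$T_0(X)=(I+h^2A_0)^{-1}X(I+h^2B_0)^{-1}$$

is a contraction. For Hermitian $G$ with $\|G\|\le\sqrt2$, the matrix

$$U(G)=(I+\mathrm ihG/2)(I-\mathrm ihG/2)^{-1}=I+\mathrm ihG-h^2G^2/2+O(h^3)$$

is unitary. Let $T_i^\pm(X)=U(\pm G_i)\,X\,U(\mp H_i)$. Give $T_0$ weight $1/(N+1)$ and each $T_i^\pm$ half that weight. The terms of order $h$ cancel, and the resulting operator $L_0$ satisfies

$$\|(N+1)h^{-2}L_0-\mathcal L\|=O(Nh).$$

Choose $h=\Theta(\varepsilon/(N\kappa))$ so that this error is at most $\varepsilon/(8\kappa)$. The solution then changes by a relative amount at most $\varepsilon/4$, and $\|L_0^{-1}\|\le2(N+1)\kappa/h^2$. Apply Theorem 4.3 with accuracy $\varepsilon/2$. The small step $h$ enters the cost only through its logarithm. □

This covers the generalized Lyapunov equation $AX+XA^*-\sum_iG_iXG_i^*=C$ of the system $dx=-Ax\,dt+\sum_iG_ix\,dW_i$, under two conditions. Each $G_i$ must be Hermitian or skew-Hermitian (in the latter case, replace it by $\mathrm iG_i$). Also $A+A^*\succeq\sum_iG_i^*G_i$, which says that $\mathbb E\|x\|^2$ never increases. The drift $A$ is otherwise arbitrary. The corollary also covers resolvents at positive shifts of Lindblad generators with any Hamiltonian and Hermitian jump operators, a subclass of the problems studied in [11].

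### 5.2. Application in Markov jump systems

Markovian switching leads to the coupled equations

$$X_a-\sum_{b=1}^qp_{ab}A_{ab}X_bB_{ab}=C_a,\qquad a=1,\dots,q.\tag{13}$$

**Corollary 5.2.** *Let $(p_{ab})$ be a stochastic matrix with $N$ nonzero entries and a given stationary distribution $\mu$ with all $\mu_a\ge1/\kappa$. Suppose that $\|A_{ab}\|\|B_{ab}\|\le1$ and that the operator in (13) has an inverse of norm at most $\kappa$. Then (13) is solved in $\tilde O(qNn^\omega)$ operations. The chain need not be reversible.*

*Proof.* The flow $\mu_ap_{ab}$ is a circulation of total mass one. By repeatedly removing a cycle, write it as a sum of at most $N$ simple directed cycles $\mathcal C$, loops included. Their weights satisfy $\sum w_{\mathcal C}\le1$.

Define $(T_{\mathcal C}X)_a=A_{ab}X_bB_{ab}$ if $(a,b)\in\mathcal C$, and $(T_{\mathcal C}X)_a=X_a$ if $a$ is not on $\mathcal C$. Each $T_{\mathcal C}$ is a contraction. Multiplying equation $a$ by $\mu_a$ turns the operator in (13) into $\sum w_{\mathcal C}(I-T_{\mathcal C})$, whose inverse has norm at most $\kappa^2$. Assign the remaining weight to the identity.

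Every word has the form $(X_a)_a\mapsto(A'_aX_{\pi(a)}B'_a)_a$ for a permutation $\pi$. A product or an action therefore costs $2q$ matrix multiplications, and Theorem 4.2 applies. □

### 5.3. Application in matrix-variable convex optimization

Consider the following unconstrained case of the model in [1]:

$$\min_{X\in\mathbb R^{m\times n}}\ f(X)=\sum_{i=1}^Nf^i(G_iX-XH_i).\tag{14}$$

**Corollary 5.3.** *Let $G_i,H_i$ be real symmetric with $\|\sum G_i^2\|,\|\sum H_i^2\|\le1$, and suppose that $\sum_i\|G_iX-XH_i\|_F^2\ge\|X\|_F^2/\kappa$ for all $X$. Let each $f^i$ be $1$-strongly convex with $\chi$-Lipschitz gradient. Then (14) is solved with $O(\chi\log(\kappa/\varepsilon))$ gradient evaluations of each $f^i$ and $\chi Nn^\omega\,\mathrm{polylog}(nN\kappa\chi/\varepsilon)$ further operations.*

*Proof.* The operator $\mathcal H$ of the quadratic form $\sum_i\|G_iX-XH_i\|_F^2$ satisfies Corollary 5.1, with $A=\sum G_i^2$, $B=\sum H_i^2$ and couplings $\sqrt2G_i,\sqrt2H_i$. Also $\kappa^{-1}I\preceq\mathcal H\preceq4I$.

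In the norm $\|\cdot\|_{\mathcal H}$, the function $f$ is $1$-strongly convex and $\chi$-smooth. Hence the step $X\leftarrow X-\chi^{-1}\mathcal H^{-1}\nabla f(X)$ multiplies the distance to the minimizer by at most $1-1/\chi$. Apply $\mathcal H^{-1}$ with accuracy $\min\{\varepsilon,(4\chi\sqrt\kappa)^{-1}\}$ and take the real part. The relative error in $\|\cdot\|_{\mathcal H}$ is at most $1/(2\chi)$, so the factor becomes at most $1-1/(2\chi)$. Start from $X=0$ and reuse the same populations in every step. □

## 6. Conclusions

For equations with nonexpansive terms, matrix form reduces the whole computation to polylogarithmically many matrix multiplications per term, with no symmetry assumption. The gain comes from multiplying the coefficients with one another, an operation unavailable to methods that only apply the vectorized operator.

The exponents in (4) were chosen to keep the proof short, and no practical speedup is claimed for them. The results do not cover arbitrary multiterm equations or all mean-square stable Lyapunov equations. Whether the latter can also be solved in nearly matrix multiplication time is left open.

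## Appendix

*Proof of Theorem 4.1.* At a level with $S\succ0$, define $J(V)=(I-V)S^{-1/2}$. Put

$$M=\tau^{-1/2}=\sqrt N\,\ell^{10},\qquad v_j=(j+1)\ell\sqrt N.$$

Along with (9), we prove by induction that $S_j\succ0$ and that

$$\max_a\|J(V_a)\|\le M,\qquad u\sum_{a=1}^rJ(V_a)J(V_a)^*\preceq v_j^2I,\tag{15}$$

both for the heavy list of level $j$ and for the list of its adjoints. The bound in the other order, $u\sum_aJ(V_a)^*J(V_a)\preceq I$, is automatic by (2).

**Step 1: promoted letters.** Suppose that $T_i$ is promoted from weight $\rho_i\ge\tau$. By (2) at the level being formed, $\rho_i\|J(T_i)\|^2\le1$. Thus $\|J(T_i)\|\le M$, and the copies of $T_i$ contribute at most $I$ to the sum in (15). All promoted letters together contribute at most $NI$. The same holds for their adjoints. Since $S_0\succeq\kappa^{-2}I$, this proves the induction statement at level $0$.

Now condition on a level $j<\ell$ satisfying the statement, and drop the index. Let $\mathbb E_k$ denote expectation over $k$ independent letters drawn from the whole weighted population. Let $\mathbb E_k^{\rm h}$ denote expectation over $k$ independent uniform heavy letters. Each word of length $k$ in the array has the latter distribution. By Lemma 4.1, the operator $U=\sqrt t\,S^{1/2}FQ^{-1/2}$ is a contraction. Note also that $4\theta^2\le t$.

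**Step 2: cancellation of the drift.** For a word $W$ with letters $V^{(1)},\dots,V^{(k)}$, where $k\le t$, set

$$Z(W)=I-W-\sum_{s=1}^kF(I-V^{(s)})F.$$

Each heavy letter occurs exactly $t$ times in the array, and each light weight is multiplied by $t$. The subtracted terms therefore have weighted total exactly $tFLF$. By (7), they have the same total under $\sum_ka_k\mathbb E_k$. Consequently,

$$\lambda_jL_{j+1}-K=u\sum_WZ(W)+t\sum_i\rho_iZ(T_i)-\sum_ka_k\mathbb E_kZ,\tag{16}$$

where $W$ ranges over the words from step 3 of Algorithm 1, and $T_i$ is regarded as a word of length one.

Fix $x,y$ with $\|x\|_Q=\|y\|_Q=1$, and put

$$\alpha_s=\|(I-V^{(s)})^*F^*y\|,\qquad \beta_s=\|(I-V^{(s)})Fx\|.$$

Split $x=Fx+(x-Fx)$ and $y=F^*y+(y-F^*y)$. By (1) and (8), the numbers $\langle y,(I-W)x\rangle$ and $\langle F^*y,(I-W)Fx\rangle$ differ by at most $\theta\sum_s(\alpha_s+\beta_s)+2\theta^2$. Moreover,

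$$I-W-\sum_s(I-V^{(s)})=-\sum_s(I-W_{s-1})(I-V^{(s)}).$$

Applying (1) to $W_{s-1}^*$, we obtain

$$|\langle y,Z(W)x\rangle|\le g(W):=\sum_{s'<s}\alpha_{s'}\beta_s+\theta\sum_s(\alpha_s+\beta_s)+2\theta^2.\tag{17}$$

**Step 3: the mean of (16).** By (2) and (8), $\mathbb E_k\alpha_s^2$ and $\mathbb E_k\beta_s^2$ are at most $1/t$. Letters at distinct positions are independent, so Minkowski's inequality gives

$$(\mathbb E_kg^2)^{1/2}\le t/2+2\theta\sqrt t+2\theta^2\le2t.$$

The mean of the first sum in (16) is $(1-\nu)\sum_ka_k\mathbb E_k^{\rm h}Z$. We have $(1-\nu)\mathbb E_k^{\rm h}Z=\mathbb E_k[\psi_kZ]$, where $\psi_k=(1-\nu)^{1-k}$ if all letters are heavy and $\psi_k=0$ otherwise. Also,

$$\mathbb E_k(\psi_k-1)^2\le t\nu+(2t\nu)^2\le2t\nu.$$

Apply Cauchy–Schwarz to $\mathbb E_k[|\psi_k-1|\,g]$ and to $\sum_i\rho_ig(T_i)=\mathbb E_1[g\,\mathbf 1_{\rm light}]$. After multiplication by $Q^{-1/2}$ on both sides, the mean of (16) has norm at most

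$$2\cdot2t\sqrt{2t\nu}+2t^2\sqrt\nu\le3t^2\sqrt\nu\le3\ell^{-4}\le\delta/2.$$

**Step 4: the fluctuation of (16).** Define

$$\Gamma(W)=tI+2\sum_sU^*J(V^{(s)})^*J(V^{(s)})U.$$

Define $\tilde\Gamma(W)$ in the same way from the adjoint letters, with $F^*$ replacing $F$ in $U$. By (17),

$$g(W)\le\Big(\sum_s\alpha_s+\sqrt2\theta\Big)\Big(\sum_s\beta_s+\sqrt2\theta\Big).$$

The square of the second factor is at most $2t\sum_s\beta_s^2+t=\|Q^{1/2}x\|_{\Gamma(W)}^2$. The first factor is bounded in the same way using $\tilde\Gamma(W)$. With $Z'=Q^{-1/2}Z(W)Q^{-1/2}$, it follows that

$$0\preceq\begin{pmatrix}\tilde\Gamma&Z'\\Z'^*&\Gamma\end{pmatrix}\preceq2\begin{pmatrix}\tilde\Gamma&0\\0&\Gamma\end{pmatrix}.$$

For heavy letters, (15) gives $\Gamma,\tilde\Gamma\preceq3tM^2I$, and (2) shows that their means are at most $5tI$.

Let $f_a$ be the sum of the middle block matrices over the one or two words in row $a$. Lemma 2.4 applies in dimension $2d$, with $R=12tM^2$ and $h=20t$. The deviation is

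$$O\big(t^2M\sqrt{\ell/r}\big)=O(\ell^{-7/2})\le\delta/2.$$

Take the off-diagonal block and use $ur\le1$. Together with Step 3, this proves (9), except with probability $4tde^{-\ell}$. In particular, (10) holds and $S_{j+1}\succ0$.

**Step 5: additive growth in (15).** Let $P_{\rm h}$ be the uniform mean of the heavy letters. For a word in the array, define

$$Y(W)=\sum_s\xi_s,\qquad \xi_s=t^{-1/2}W_{s-1}\big(J(V^{(s)})-J(P_{\rm h})\big)U.$$

By (1),

$$(I-W)Q^{-1/2}=Y(W)+\sum_sW_{s-1}(I-P_{\rm h})FQ^{-1/2}+(I-W)(I-F)Q^{-1/2}.$$

Now $(1-\nu)(I-P_{\rm h})=L-\sum_i\rho_i(I-T_i)$, and (2) gives $\|\sum_i\rho_i(I-T_i)z\|\le\sqrt\nu\,\|z\|_S$ for every $z$. Hence, by (8),

$$t\|(I-P_{\rm h})FQ^{-1/2}\|\le\frac{\sqrt2+\sqrt{t\nu}}{1-\nu}\le2.$$

Therefore

$$\|(I-W)Q^{-1/2}-Y(W)\|\le2+2\theta\le4\sqrt\ell.\tag{18}$$

This remainder does not depend on $M$ or $v_j$, which is why the growth is additive.

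The $\xi_s$ are martingale differences. Since $W_{s-1}$ and $U$ are contractions, (2) and (15) give the following bounds, with expectations conditional on the earlier letters:

$$\|\xi_s\|\le\frac{2M}{\sqrt t},\qquad \mathbb E\,\xi_s\xi_s^*\preceq\frac{v_j^2}{t(1-\nu)}I,\qquad \mathbb E\,\xi_s^*\xi_s\preceq\frac2tI.\tag{19}$$

Apply Lemma 2.2 with $\sigma^2=2v_j^2\le2N\ell^4$ and $z=M/4$. The exponent is $-\Omega(\ell^{3/2})$, so $\|Y(W)\|\le M/4$ except with probability $2de^{-\ell}$. Then (10) and (18) give

$$\|(I-W)S_{j+1}^{-1/2}\|\le2\big(M/4+4\sqrt\ell\big)\le M.$$

With Step 1, this is the first bound of (15) at level $j+1$.

The word lengths add up to $rt$, and $ur=1-\nu$. Orthogonality of martingale differences and (19) therefore give

$$u\sum_W\mathbb E\,Y(W)Y(W)^*\preceq v_j^2I.$$

Apply Lemma 2.4 to the row sums of $Y(W)Y(W)^*$, with $R=8tM^2$ and $h=2v_j^2$. The deviation is $O(v_j\ell^{-5})\le\delta v_j^2$. Thus $u\sum_WY(W)Y(W)^*\preceq(1+\delta)v_j^2I$, except with probability $2tde^{-\ell}$.

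The expression $\|u\sum_WY(W)Y(W)^*\|^{1/2}$ is the operator norm of a block row, so it obeys the triangle inequality. The words have total weight at most $2$ before normalization, and each has weight $u/\lambda_j$ afterwards. This factor $1/\lambda_j$ cancels the factor $\lambda_j$ in the bound $S_{j+1}^{-1}\preceq\lambda_j(1-2\delta)^{-1}Q^{-1}$ from (10). Using (18), and Step 1 for the promoted letters, we find that the sum in (15) at level $j+1$ has norm at most the square of

$$\frac{\sqrt{1+\delta}\,v_j+4\sqrt{2\ell}}{\sqrt{1-2\delta}}+\sqrt N\ \le\ (1+2\delta)v_j+7\sqrt\ell+\sqrt N\ \le\ v_j+\ell\sqrt N=v_{j+1}.$$

For the adjoints, read each word backwards and use the adjoint form of Lemma 4.1. This completes the induction.

**Step 6: conclusion.** There are $\ell$ steps, each producing at most $2r$ words. The total failure probability is $O(dN\ell^{41}e^{-\ell})$, which is at most $\varepsilon$ by the choice of $C_0$. On the complementary event, (10) and Lemma 4.1 give

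$$\|S_{j+1}^{-1}\|\le3\|Q_j^{-1}\|\le\tfrac12\|S_j^{-1}\|+18\ell.$$

Hence $\|S_\ell^{-1}\|\le2^{-\ell}\kappa^2+36\ell\le37\ell$. □

## References

[1] Y. Chai, T. Xia, S. Qin, J. Feng, C. Xu, Analysis and application of distributed event-triggered algorithm for matrix-variable convex optimization, preprint.

[2] X. Zeng, S. Liang, Y. Hong, J. Chen, Distributed computation of linear matrix equations: An optimization perspective, IEEE Transactions on Automatic Control 64 (2019) 1858–1873.

[3] V. Simoncini, Computational methods for linear matrix equations, SIAM Review 58 (2016) 377–441.

[4] R. H. Bartels, G. W. Stewart, Solution of the matrix equation AX + XB = C, Communications of the ACM 15 (1972) 820–826.

[5] R. A. Smith, Matrix equation XA + BX = C, SIAM Journal on Applied Mathematics 16 (1968) 198–201.

[6] Y. Voet, Preconditioning techniques for generalized Sylvester matrix equations, arXiv:2307.07884.

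[7] T. Damm, Direct methods and ADI-preconditioned Krylov subspace methods for generalized Lyapunov equations, Numerical Linear Algebra with Applications 15 (2008) 853–871.

[8] P. Benner, T. Breiten, Low rank methods for a class of generalized Lyapunov equations and related issues, Numerische Mathematik 124 (2013) 441–470.

[9] D. Palitta, C. E. Powell, V. Simoncini, A class of low-rank short recurrences for nonsymmetric linear matrix equations, arXiv:2605.01276.

[10] P. Benner, P. den Boef, P. Kürschner, X. Liu, J. Saak, Reduced rank extrapolation for multi-term Sylvester equations, arXiv:2603.12979.

[11] G. Beugnot, P. Gregory, R. Robin, A. Tilloy, Well-conditioned iterative methods for large open quantum systems, arXiv:2608.30860.

[12] R. Peng, D. A. Spielman, An efficient parallel solver for SDD linear systems, in: STOC, 2014.

[13] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, in: STOC, 2017.

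[14] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, in: FOCS, 2018.

[15] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, in: STOC, 2016.

[16] N. Nisan, Pseudorandom generators for space-bounded computation, Combinatorica 12 (1992) 449–461.

[17] F. Celler, C. R. Leedham-Green, S. H. Murray, A. C. Niemeyer, E. A. O'Brien, Generating random elements of a finite group, Communications in Algebra 23 (1995) 4931–4948.

[18] M. D. McKay, R. J. Beckman, W. J. Conover, A comparison of three methods for selecting values of input variables in the analysis of output from a computer code, Technometrics 21 (1979) 239–245.

[19] E. Rozenman, S. Vadhan, Derandomized squaring of graphs, in: RANDOM, 2005.

[20] C. Kipnis, S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, Communications in Mathematical Physics 104 (1986) 1–19.

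[21] A. Brandt, Multi-level adaptive solutions to boundary-value problems, Mathematics of Computation 31 (1977) 333–390.

[22] J. A. Tropp, Freedman's inequality for matrix martingales, Electronic Communications in Probability 16 (2011) 262–270.

[23] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Annals of Probability 42 (2014) 906–945.
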